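# Post-Nonlinear Mixtures With Unknown Noisy Sensors: Identifiability and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We replace the nonlinearities of a post-nonlinear mixture by unknown noisy sensors that act independently. Suppose that every smooth compactly supported function of a sensor's input has a bounded unbiased estimator. Then $K+2$ sensors determine the mixing matrix, the laws of $K\ge2$ independent sources, and the sensors, up to the usual indeterminacies. This is proved for a matrix in general position and integrable sources whose log-densities are smooth on $\mathbb R$ and are not polynomials. It covers Laplace, gamma, and impulsive noise, but not Gaussian noise. If the sensors are only assumed injective on distributions, no finite number of them suffices: for sources with positive densities and almost all matrices, any two mixtures give exactly the same observed law through suitable injective sensors. With one latent variable, the construction is a counterexample to the Hu–Schennach identification theorem as stated. We give an additional hypothesis under which three measurements do suffice.**

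***Index Terms*—Blind source separation, identifiability, independent component analysis (ICA), measurement error, noisy post-nonlinear mixture.**

## I. Introduction

Blind source separation is meaningful only if the law of the observations determines the model that produced them. For a noiseless invertible linear mixture with at most one Gaussian source, Comon [1] deduced this from the work of Darmois [2]. Taleb and Jutten [3] introduced post-nonlinear (PNL) mixtures, in which each sensor applies an unknown invertible function to a linear combination of the sources. Achard and Jutten [4] addressed their identifiability without a condition on the supports. Lyu and Fu [5] used the linear relations between redundant sensors to remove the nonlinearities.

In these results the sensors are deterministic. A real sensor adds noise, whose law is unknown and may depend on the signal. The natural counterpart of invertibility is then *injectivity*, a completeness condition: distinct input laws give distinct output laws.

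For a latent variable with finitely many values, three injective sensors suffice by Kruskal's theorem [6], [7]. Hu and Schennach [8] stated the analogue for a continuous latent variable, and their theorem is the standard tool for unknown noise. Along these lines, Freyberger [9] treated PNL mixtures of $K$ factors with additive noise, using at least $2K+1$ sensors, and Zheng *et al.* [10] treated general nonlinear factor models. The multi-view results of Gresele *et al.* [11] use views that each have the full dimension of the sources.

We prove two main results. First, if the sensors satisfy a stronger form of invertibility, $K+2$ of them suffice, under explicit conditions on the matrix and the sources. The noise need not be additive or independent of the signal. Second, injectivity alone does not give identifiability with any finite number of sensors. In particular, Theorem 1 of [8] fails as stated. We know of no earlier counterexample.

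Two ideas are borrowed from algebra. The positive proof compares two tensors through their derivations, as is done in finite dimension in [12]. The negative proof uses the back-and-forth method for multilinear forms; see [13], [14].

Section II states the results. Sections III and IV prove identifiability, and Sections V and VI construct the counterexamples. Section VII proves a valid three-measurement theorem.

## II. Model, Assumptions and Theorems

### A. Model

Let $S=(S_1,\dots,S_K)$ have independent components. Let $\mathbf A$ be an $M\times K$ matrix with rows $a_i$, and put $Z=\mathbf AS$. A *sensor* is a Markov kernel from $\mathbb R$ to a measurable space. Given $S$, the observations are independent and

$$X_i\sim Q_i(Z_i,\cdot),\qquad 1\le i\le M.\tag{1}$$

The usual PNL model is the case $X_i=f_i(Z_i)$.

For bounded measurable $g$, write $Qg(z)=\int g(x)\,Q(z,dx)$. The set of these functions is the *range* of $Q$. A second model, always marked by tildes, is *equivalent* to (1) if it gives the same observed law. This means that, for all bounded measurable $g_i$,

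$$E\prod_{i=1}^M Q_ig_i(Z_i)=E\prod_{i=1}^M\tilde Q_ig_i(\tilde Z_i).\tag{2}$$

A sensor is **injective** if no nonzero finite signed measure annihilates its range. It is **regular** if its range contains $C_c^\infty(\mathbb R)$. Regular sensors are injective. Injectivity has two consequences.

- I1) The range is dense in $L^1(\mu)$ and $L^2(\mu)$ for every finite measure $\mu$, by the Hahn–Banach theorem.
- I2) A finite signed measure on $\mathbb R^n$ that annihilates all products $\prod_jQ_jg_j(z_j)$ is zero. Indeed, the factors can be replaced, one at a time, by arbitrary bounded measurable functions.

### B. Assumptions

The positive result uses the following hypotheses.

H1) $K\ge2$ and $M\ge K+2$. Any $K$ rows of $\mathbf A$ are linearly independent, and each row has at least two nonzero entries.

H2) The sensors are regular.

H3) Each source has a finite mean and a positive $C^\infty$ density $p_k$ on $\mathbb R$.

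H4) No $\varphi_k=\log p_k$ is a polynomial.

*Remark 1:* Let $f:\mathbb R\to\mathbb R$ be any Borel injection. The following sensors are regular.

- $X=f(u(Z)+N)$, where $u$ is a smooth diffeomorphism of $\mathbb R$ and $N$ is an independent noise. Here the reciprocal of the characteristic function of $N$ must be smooth, with derivatives of all orders polynomially bounded. Fourier division then gives a Schwartz function $g\circ f$. Laplace and gamma noises qualify.
- $X=f(U)$, where $U=Z$ except with a probability $\epsilon(Z)$, with $\sup\epsilon<1/2$. The outliers may have any law depending on $Z$. The kernel from $Z$ to $U$ is inverted by a Neumann series.

Additive Gaussian noise is injective but not regular.

The negative result uses one hypothesis.

H5) For each $i$, there are events $\{Z_i\in I_n\}$ of positive probability such that, conditionally on them, $|Z_j|\to\infty$ in probability as $n\to\infty$, for every $j\ne i$.

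*Remark 2:* For sources with positive densities, H5 holds for Lebesgue-almost every $\mathbf A$, and for every $\mathbf A$ with positive entries. This is proved in Section VI-B.

### C. Theorems

**Theorem 1:** Assume H1–H4. Consider an equivalent model with injective sensors, an integrable vector $\tilde S\in\mathbb R^K$ whose components may be dependent, and an $M\times K$ matrix $\tilde{\mathbf A}$ in which every row is a linear combination of the other rows. Then there are numbers $\theta_i\ne0$ and $c_i$ such that $\tilde Z$ has the law of $(\theta_iZ_i+c_i)_i$ and, for every bounded measurable $g$,

$$\tilde Q_ig(\theta_iz+c_i)=Q_ig(z)\quad\text{for almost every }z.$$

If the components of $\tilde S$ are independent, then $\tilde{\mathbf A}\mathbf{PD}=\operatorname{diag}(\theta)\mathbf A$, and $\tilde S$ has the law of a translate of $\mathbf{PD}S$. Here $\mathbf P$ is a permutation matrix and $\mathbf D$ is an invertible diagonal matrix.

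The second model may in particular be any model with $K$ sources that satisfies H1–H4. We do not settle the cases $M=K$ and $M=K+1$, nor Gaussian noise with $K+2$ sensors.

The next theorem shows that H2 cannot be weakened to injectivity.

**Theorem 2:** Let $M\ge2$, and let $\mathbf AS$ and $\tilde{\mathbf A}\tilde S$ satisfy H5. Their numbers of sources may differ.

(a) There are injective sensors $Q_i,\tilde Q_i$, with positive real-analytic densities $q_i(x|z),\tilde q_i(x|z)$ for $x\in[-1,1]$, that make the two models equivalent.

(b) Fix $\mathbf AS$, a number $\epsilon>0$, and conditional densities $q_i^0$ that are positive and continuous on $[-1,1]\times[-\infty,\infty]$. If the law of $\tilde{\mathbf A}\tilde S$ is close enough to that of $\mathbf AS$ in the weak topology, then $q_i$ and $\tilde q_i$ can both be chosen uniformly within $\epsilon$ of $q_i^0$.

In (b), $q_i^0(\cdot|z)$ may be sharply concentrated around an increasing function of $z$. The failure therefore occurs at arbitrarily low noise.

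**Theorem 3:** Let $W,\tilde W$ take values in $J=[-\frac14,\frac14]$, with bounded densities that are positive on $J$, and with equal means. For every $M\ge3$ there are continuous conditional densities $q_i,\tilde q_i:[-1,1]\times J\to[\frac1{16},1]$ with the following properties.

1. Conditionally independent measurements of $W$ through the $q_i$ have the same joint law as those of $\tilde W$ through the $\tilde q_i$.
2. Each sensor is injective on $J$. For each of these densities $q$, the map $g\mapsto\int q(x|\cdot)g(x)\,dx$ is also injective on $L^1[-1,1]$.
3. The first measurement is unbiased: $\int xq_1(x|w)\,dx=\int x\tilde q_1(x|w)\,dx=w$.

Let us compare this with [8, Theorem 1], which concerns observations $x,z,y$ of a latent variable $x^*$. Its hypotheses are as follows.

- The joint, marginal, and conditional densities are bounded.
- The observations are conditionally independent given $x^*$.
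- The integral operators with kernels $f_{x|x^*}$ and $f_{z|x}$ are injective on $L^1$.
- Distinct values of $x^*$ give distinct conditional laws of $y$.
- A known functional of $f_{x|x^*}(\cdot|x^*)$, such as its mean, equals $x^*$.

Its conclusion is that the observed law determines $f_{y|x^*}$, $f_{x|x^*}$, and $f_{x^*|z}$, hence the law of $x^*$.

Both models of Theorem 3 satisfy these hypotheses, with $(x,z,y)=(X_1,X_2,X_3)$. Only the operator with kernel $f_{z|x}$ needs comment. It maps $g$ to

$$\int q_2(\cdot|w)\,f_W(w)\Big[\int q_1(x|w)\frac{g(x)}{f_{X_1}(x)}\,dx\Big]dw,$$

and is injective by the two parts of property 2. Yet $W$ and $\tilde W$ may have different variances.

The argument in [8] applies the uniqueness of a spectral resolution to an operator $L\Delta L^{-1}$. Injectivity of $L$ does not ensure that this operator or its spectral projections are bounded. Later results that impose more structure are not refuted by our example. The following statement covers some such structures.

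**Proposition 1:** Let two equivalent models consist of three conditionally independent measurements of random vectors $W$ and $\tilde W$. Suppose that the $\tilde Q_i$ are injective. Suppose also that the ranges of $Q_1,Q_2,Q_3$ contain a common algebra $\mathcal A$, which contains the constants and a countable family separating points.

Then there is a measurable map $\kappa$, one-to-one outside a $\tilde W$-null set, such that $\kappa(\tilde W)$ has the law of $W$ and $\tilde Q_ig(\tilde W)=Q_ig(\kappa(\tilde W))$ almost surely, for all $i$ and bounded measurable $g$.

Taking for $\mathcal A$ the trigonometric polynomials covers $X_i=f_i(W+N_i)$, with Borel injections $f_i$ and independent noises whose characteristic functions do not vanish. This includes Gaussian noise.

## III. Lemma 1

**Lemma 1:** Under the hypotheses of Theorem 1, there are real polynomials $\alpha_i$ such that $Q_ig=(\tilde Q_ig)\circ\alpha_i$ almost everywhere, for every bounded measurable $g$.

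### A. Outlines

By the assumption on $\tilde{\mathbf A}$, there is a vector $\lambda$ with no zero entry such that

$$\sum_i\lambda_i\tilde Z_i=0.\tag{3}$$

We transport multiplication by $\tilde Z_i$ to the first model, where it becomes an operator $D_i$. The two redundant sensors force $D_i$ to be a differential operator. Hypothesis H4 then forces its order to be zero.

Put $p(s)=\prod_kp_k(s_k)$ and $L=\mathbf A\mathbb R^K$, and let $\tilde\nu_i$ be the law of $\tilde Z_i$. In this section, a distribution means a Schwartz distribution. We use two elementary facts.

R1) (Darmois [2].) If $\sum_mu_m(\ell_m\cdot s)=0$ on $\mathbb R^K$, where the $u_m$ are distributions and the $\ell_m$ are pairwise linearly independent, then every $u_m$ is a polynomial.

To see this, for each $n\ne m$ differentiate along a direction orthogonal to $\ell_n$ but not to $\ell_m$.

R2) If $\sum_ic_ir_i(a_i\cdot s)\,a_i=0$ on a ball for all $c\in L^\perp$, then the distributions $r_i(a_i\cdot s)$ all equal the same constant on that ball.

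Indeed, any $K+1$ rows satisfy a linear relation that is unique up to scale and has no zero coefficient. Hence the $r_i(a_i\cdot s)$ coincide. Their common gradient is parallel to both $a_1$ and $a_2$, so it vanishes.

### B. Transfer Between the Two Models

*1) From the first model to the second.* For $F\in C_c^\infty(\mathbb R)$, choose a bounded $g$ with $Q_ig=F$, and put

$$T_iF=\tilde Q_ig\in L^\infty(\tilde\nu_i).$$

Suppose that $Q_ig_n\to0$ uniformly and $\tilde Q_ig_n\to H$ in $L^\infty(\tilde\nu_i)$. By (2) and I2, the conditional expectation of $H(\tilde Z_i)$ given the other $\tilde Z_j$ is zero. By (3), $\tilde Z_i$ is a function of these variables, so $H=0$.

Thus $T_i$ is well defined, linear, and has a closed graph. The closed graph theorem, applied to test functions supported in a fixed compact interval, shows that $T_i$ is continuous.

*2) Test functions.* Given bounded measurable functions $F_j$, $j\ne i$, define $\rho_i$ by

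$$\int G\rho_i=E\Big[G(Z_i)\prod_{j\ne i}F_j(Z_j)\Big]\quad\text{for all bounded measurable }G.$$

If all but at most one of these $F_j$ lie in $C_c^\infty$, then $\rho_i\in C_c^\infty$. The support is compact because at least $K$ factors have compact support. If $F_l$ is the exceptional factor, choose linear coordinates on $\mathbb R^K$ that include $a_i\cdot s$ and $a_l\cdot s$, and differentiate in the former under the integral sign.

Conversely, every $\psi\in C_c^\infty(\mathbb R)$ is the sum of a series of such functions. Choose $\chi\in C_c^\infty(\mathbb R^K)$ whose image under $s\mapsto a_i\cdot s$ has density $\psi$. The other rows have rank $K$, so there is $\Psi\in C_c^\infty(\mathbb R^{M-1})$ with

$$\Psi\big((a_j\cdot s)_{j\ne i}\big)=\chi(s)/p(s).$$

A Fourier expansion, multiplied by a product of cutoffs, gives

$$\Psi=\sum_n\bigotimes_{j\ne i}F_{j,n},\qquad \sum_n\prod_{j\ne i}\|F_{j,n}\|_{C^r}<\infty\quad\text{for all }r,\tag{4}$$

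with supports in a fixed compact interval. The corresponding series $\sum_n\rho_{i,n}$ converges to $\psi$ in $C_c^\infty$. Moreover, given $s_0$, the $F_{j,n}$ can be supported in prescribed neighborhoods of $a_j\cdot s_0$, provided that $\psi$ is supported close enough to $a_i\cdot s_0$.

*3) From the second model to the first.* By (2), (4), and the continuity of the $T_j$,

$$\Big|\int(Q_ig)\psi\Big|=\Big|E\Big[\tilde Q_ig(\tilde Z_i)\sum_n\prod_{j\ne i}T_jF_{j,n}(\tilde Z_j)\Big]\Big|\le C_\psi\|\tilde Q_ig\|_{L^1(\tilde\nu_i)}.$$

By I1 and the weak sequential completeness of distributions, the map $\tilde Q_ig\mapsto Q_ig$ extends to a continuous linear map

$$\pi_i:L^1(\tilde\nu_i)\to\mathcal D'(\mathbb R),\qquad \pi_i1=1.$$

Let $F_j=Q_jg_j$ and $\tilde F_j=\tilde Q_jg_j$ for $j\ne i$, with all but at most one $F_j$ in $C_c^\infty$. Then

$$E\Big[H(\tilde Z_i)\prod_{j\ne i}\tilde F_j(\tilde Z_j)\Big]=\langle\pi_iH,\rho_i\rangle,\qquad H\in L^1(\tilde\nu_i).\tag{5}$$

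For $H$ in the range of $\tilde Q_i$ this is (2). The general case follows by continuity.

### C. Locality

Since $\tilde Z_i$ is integrable, the formula

$$D_iF=\pi_i(z\,T_iF)$$

defines a continuous operator from $C_c^\infty(\mathbb R)$ to $\mathcal D'(\mathbb R)$. Multiply (3) by $\prod_jT_jF_j(\tilde Z_j)$ and use (5). This gives

$$\sum_i\lambda_i\langle D_iF_i,\rho_i\rangle=0,\qquad F_1,\dots,F_M\in C_c^\infty.\tag{6}$$

Fix $i$ and real numbers $u\ne v$. Choose $s_0$ with $a_i\cdot s_0=v$, and put $\zeta=\mathbf As_0+(u-v)e_i$. By H1, a nonzero vector of $L$ cannot have $M-2$ zero coordinates. Hence $\zeta\notin L+\mathbb Re_j$ for every $j\ne i$.

Choose a box $\prod_lI_l$ around $\zeta$ that misses these $M-1$ subspaces. If each $F_l$ is supported in $I_l$, then $\rho_j=0$ for $j\ne i$, and (6) reduces to $\langle D_iF_i,\rho_i\rangle=0$. By the local form of (4), $D_iF_i$ vanishes on a fixed neighborhood of $v$ whenever $F_i$ is supported in the neighborhood $I_i$ of $u$.

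The Schwartz kernel of $D_i$ is therefore supported on the diagonal. By [15, Theorem 5.2.3], such an operator is a locally finite sum

$$D_iF=\sum_k\alpha_{ik}F^{(k)},\qquad \alpha_{ik}\in\mathcal D'(\mathbb R).$$

### D. The Order Is Zero

For $\Psi=\bigotimes_jF_j$, equation (6) now reads

$$\sum_{i,k}\lambda_i\big\langle\alpha_{ik}(a_i\cdot s),\ p(s)\,(\partial_i^k\Psi)(\mathbf As)\big\rangle=0.$$

By density and a cutoff, it holds for every smooth $\Psi$ on $\mathbb R^M$ whose support meets $L$ in a compact set.

Let $\mathbf B$ be a left inverse of $\mathbf A$, with columns $b_i$. Take $\Psi(z)=e^{\omega\cdot z}\chi(\mathbf Bz)$, where $\omega\in L^\perp$ and $\chi\in C_c^\infty(\mathbb R^K)$. Then $(\partial_i^k\Psi)(\mathbf As)=(\omega_i+b_i\cdot\nabla)^k\chi(s)$. Consequently,

$$\sum_{i,k}\lambda_i(\omega_i-b_i\cdot\nabla)^k\big[\alpha_{ik}(a_i\cdot s)\,p(s)\big]=0,\qquad\omega\in L^\perp.\tag{7}$$

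On a ball, (7) is a polynomial identity in $\omega$. Suppose that some $\alpha_{ik}(a_i\cdot s)$ with $k\ge1$ is nonzero on the ball, and let $n$ be the largest such $k$. The terms of degree $n$ give

$$\sum_i\lambda_i\omega_i^n\alpha_{in}(a_i\cdot s)=0.$$

By H1, some $\omega\in L^\perp$ has no zero entry. Differentiate the last identity at this $\omega$ along $c\in L^\perp$, and put $\beta_i=\lambda_i\omega_i^{n-1}\alpha_{in}$. We obtain

$$\sum_ic_i\beta_i(a_i\cdot s)=0,\qquad c\in L^\perp.$$

Take the gradient in $s$ and apply R2. The $\beta_i$ are affine with a common slope $\theta$. Since $(\beta_i(a_i\cdot s))_i$ lies in $L$,

$$\big(\beta_i(a_i\cdot s)\big)_i=\mathbf AV(s),\qquad V(s)=\theta s+d\not\equiv0.\tag{8}$$

The same argument applies on every larger ball. The leading coefficients there are affine and not all zero, so they do not all vanish on the original ball. Hence $n$ does not grow with the ball, and (8) holds on $\mathbb R^K$.

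The terms of degree $n-1$ in (7) give

$$p\sum_i\lambda_i\omega_i^{n-1}\alpha_{i,n-1}(a_i\cdot s)=n\sum_ib_i\cdot\nabla\big[\beta_i(a_i\cdot s)\,p\big]=n\operatorname{div}(pV).$$

Dividing by $np$, we find distributions $\gamma_i$ such that

$$\sum_{k=1}^K(\theta s_k+d_k)\varphi_k'(s_k)=\sum_{i=1}^M\gamma_i(a_i\cdot s).$$

By H1, the forms $s_k$ and $a_i\cdot s$ are pairwise linearly independent. By R1, each $(\theta s_k+d_k)\varphi_k'(s_k)$ is a polynomial. For some $k$ the affine factor is not identically zero, and it divides this polynomial because $\varphi_k'$ is continuous. Thus $\varphi_k$ is a polynomial, which contradicts H4.

It follows that $D_iF=\alpha_iF$, where $\alpha_i=\alpha_{i0}$. Equation (7) becomes

$$\sum_i\lambda_i\alpha_i(a_i\cdot s)=0,\tag{9}$$

so the $\alpha_i$ are polynomials by R1.

### E. Identification of the Sensors

Fix $i$ and a bounded measurable $g$. Put $F_i=Q_ig$ and $\tilde F_i=\tilde Q_ig$. For $j\ne i$, take $F_j\in C_c^\infty$ and $\tilde F_j=T_jF_j$. Formula (5) allows one exceptional factor, so for $j\ne i$ it gives

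$$E\Big[\tilde Z_j\prod_l\tilde F_l(\tilde Z_l)\Big]=\langle D_jF_j,\rho_j\rangle=E\Big[\alpha_j(Z_j)\prod_lF_l(Z_l)\Big].$$

By (3) and (9), the two outer expressions are also equal for $j=i$. Using (5) and (4), we deduce that

$$\pi_i(zH)=\alpha_i\,\pi_iH$$

for $H$ in the range of $\tilde Q_i$. This range is dense in $L^1((1+|z|)\tilde\nu_i)$, so the identity holds for every bounded measurable $H$.

The curve $t\mapsto e^{\mathrm itz}$ is continuously differentiable in $L^1(\tilde\nu_i)$. Thus $u_t=\pi_i(e^{\mathrm itz})$ satisfies $\partial_tu_t=\mathrm i\alpha_iu_t$ and $u_0=1$. Hence $u_t=e^{\mathrm it\alpha_i}$. By (5),

$$E\Big[H(\tilde Z_i)\prod_{j\ne i}\tilde F_j(\tilde Z_j)\Big]=E\Big[H(\alpha_i(Z_i))\prod_{j\ne i}F_j(Z_j)\Big]$$

for $H(z)=e^{\mathrm itz}$. Fourier uniqueness for finite measures extends this to every bounded measurable $H$.

Take $H=\tilde Q_ig$ and compare with (2). The function $Q_ig-(\tilde Q_ig)\circ\alpha_i$ annihilates every $\rho_i$, hence every test function by (4). This proves Lemma 1. ∎

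## IV. Proof of Theorem 1

Substitute Lemma 1 into (2). By I2, $\tilde Z$ has the law of $(\alpha_i(Z_i))_i$. Since $p>0$, the vector $(\alpha_i(a_i\cdot s))_i$ lies in $\tilde L=\tilde{\mathbf A}\mathbb R^K$ for all $s$. Differentiation gives

$$\operatorname{diag}\big(\alpha_i'(a_i\cdot s)\big)L\subset\tilde L.$$

No $\alpha_i$ is constant, by Lemma 1 and H2. We can therefore choose $s_0$ at which this diagonal matrix is invertible. Since $\dim\tilde L\le K$, the inclusion is an equality at $s_0$.

The diagonal matrix with entries $\alpha_i'(a_i\cdot s)/\alpha_i'(a_i\cdot s_0)$ thus maps $L$ into itself. By R2 its entries are constant, so $\alpha_i(z)=\theta_iz+c_i$ with $\theta_i\ne0$. This proves the first assertion.

In particular, $\tilde{\mathbf A}$ has rank $K$, and $\tilde{\mathbf A}\mathbf C=\operatorname{diag}(\theta)\mathbf A$ for an invertible matrix $\mathbf C$. The vector $\tilde S$ has the law of a translate of $\mathbf CS$. By [1], an invertible matrix that preserves the independence of nondegenerate non-Gaussian sources has the form $\mathbf{PD}$. This proves the last assertion. ∎

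## V. Lemma 2

### A. Matching the Mixed Moments

Let $Z$ have $M\ge2$ components with values in an interval. A *free system* for $Z$ consists of vector spaces $\mathcal V_1,\dots,\mathcal V_M$ of bounded continuous functions on that interval, with the following properties.

- Each $\mathcal V_i$ contains $1$ and has countably infinite dimension.
- No nonzero finite signed measure annihilates $\mathcal V_i$.
- For each $i$ and each nonzero element $\Phi$ of the algebraic tensor product $\bigotimes_{j\ne i}\mathcal V_j$, the variable $E[\Phi(Z)\mid Z_i]$ is not almost surely zero.

**Lemma 2:** Let $Z,\tilde Z$ have free systems. For each $i$, let $(F_{i,a})$ and $(\tilde F_{i,a})$ be finite linearly independent lists of equal length in $\mathcal V_i$ and $\tilde{\mathcal V}_i$, with $F_{i,0}=\tilde F_{i,0}=1$. Suppose that, for all choices of indices,

$$E\prod_iF_{i,a_i}(Z_i)=E\prod_i\tilde F_{i,a_i}(\tilde Z_i).\tag{10}$$

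Then the lists extend to bases of $\mathcal V_i$ and $\tilde{\mathcal V}_i$ for which (10) still holds.

*Proof:* Suppose that we wish to append to list $i$ a function $F\in\mathcal V_i$ outside its span. Let $\Phi_1,\dots,\Phi_m$ be the tensor products formed from the other current lists, and let $\tilde\Phi_l$ be their counterparts. The linear map

$$\tilde{\mathcal V}_i\to\mathbb R^m,\qquad G\mapsto\big(E[G(\tilde Z_i)\tilde\Phi_l(\tilde Z)]\big)_l\tag{11}$$

is onto. Otherwise, a nonzero combination $\tilde\Phi$ would be orthogonal to all of $\tilde{\mathcal V}_i$. The second property would give $E[\tilde\Phi(\tilde Z)\mid\tilde Z_i]=0$, which contradicts the third.

The preimage of $(E[F(Z_i)\Phi_l(Z)])_l$ is therefore a nonempty affine space of infinite dimension. Choose $\tilde F$ in it, outside the span of the current list. Appending $F$ and $\tilde F$ preserves (10).

The same step works with the models exchanged. Enumerate spanning families of all $2M$ spaces in a single sequence. Apply the step to each term that is not yet in the span of its list. The resulting lists are bases, and each instance of (10) is established at a finite stage. ∎

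### B. Construction of the Sensors

Let $P_a$ be the Legendre polynomials, so that $P_0=1$, $P_1(x)=x$, and $|P_a|\le1$ on $[-1,1]$. Define

$$q_i(x|z)=\frac12\sum_{a\ge0}F_{i,a}(z)P_a(x),\qquad\tilde q_i(x|z)=\frac12\sum_{a\ge0}\tilde F_{i,a}(z)P_a(x).\tag{12}$$

Multiplying $F_{i,a}$ and $\tilde F_{i,a}$ by the same nonzero number preserves (10). The terms added by Lemma 2 can therefore be made as small, and as rapidly decreasing, as we wish.

Suppose that the sums over the initial lists are bounded below by a positive constant. After rescaling, (12) converges absolutely and uniformly to positive continuous functions. Their integrals in $x$ equal one. Expanding the joint densities and using (10) shows that the two models are equivalent.

The range of $Q_i$ contains $Q_iP_a=F_{i,a}/(2a+1)$, hence all of $\mathcal V_i$. Thus $Q_i$ is injective, and so is $\tilde Q_i$.

Rapid decrease also gives injectivity in the other direction, by a classical device (compare [16]). Drop the index $i$ and put

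$$\eta_a=\inf\Big\{\Big\|\sum_{b\le a}c_bF_b\Big\|_\infty:\ \max_{b\le a}|c_b|\ge\tfrac12\Big\}>0.$$

Rescale the added terms successively so that $\sum_{b>a}\|F_b\|_\infty<\eta_a$ for all sufficiently large $a$, in both models.

If $g\in L^1[-1,1]$ is nonzero, the sequence $c_b=\int gP_b$ is bounded and nonzero. Normalize it so that $\sup_b|c_b|=1$. For large $a$, the partial sum $\sum_{b\le a}c_bF_b$ has norm at least $\eta_a$, and the remainder has smaller norm. Hence $\int q(x|\cdot)g(x)\,dx$ is a nonzero continuous function.

## VI. Proofs of Theorems 2 and 3

### A. One Latent Variable

Take $Z_i=W$ and $\tilde Z_i=\tilde W$ for all $i$. Let $R_1,R_2,\dots$ list the rational polynomials, each infinitely often. Choose pairwise distinct powers of two $n_{i,a}>\max(1,\deg R_a)$. Let $\mathcal V_i$ be spanned by $1$ and the polynomials

$$R_a(w)+w^{n_{i,a}},\qquad a\ge1,$$

together with $w$ when $i=1$.

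Since $w^n\to0$ uniformly on $J$, each $\mathcal V_i$ is dense in $C(J)$. Products containing one listed element from each $\mathcal V_j$, $j\ne i$, have distinct degrees, by uniqueness of binary expansions. They are therefore linearly independent. A nonzero polynomial cannot vanish almost surely at $W$ or at $\tilde W$, so this system is free for both models.

Start with the list $(1,3w)$ for the first sensor and $(1)$ for the others, in both models. Condition (10) says only that $EW=E\tilde W$. Apply Section V, making the sum of the norms of the added terms at most $1/8$ for each sensor.

As $|3wx|\le3/4$, the densities lie in $[1/16,1]$. Properties 1 and 2 were proved in Section V-B. Finally, orthogonality of the $P_a$ gives

$$\int xq_1(x|w)\,dx=\frac{3w}2\int_{-1}^1x^2\,dx=w,$$

and likewise for $\tilde q_1$. This proves Theorem 3. ∎

### B. Free Systems for Linear Mixtures

We first prove Remark 2. Fix $a_i\ne0$ and let $\mathbb P_n$ denote probability conditional on $a_i\cdot S>4^n$. On this event, $|S|\ge4^n/|a_i|$. Averaging over a standard Gaussian row $a_j$ gives

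$$E_{a_j}\,\mathbb P_n(|a_j\cdot S|\le2^n)\le|a_i|\,2^{-n}.$$

The bound is summable, so these probabilities tend to zero for almost every $a_j$. Fubini's theorem gives H5 for almost every $\mathbf A$.

If $\mathbf A$ has positive entries, the probability of the conditioning event given $S_k$ increases with $S_k$. Hence $\mathbb P_n(S_k<-R)\le\mathbb P(S_k<-R)$. When all $S_k\ge-R$ and $Z_i>4^n$, we have

$$Z_j\ge4^n\min_k(a_{jk}/a_{ik})-R\sum_ka_{jk}.$$

Letting $n$ and then $R$ tend to infinity proves H5.

Now assume H5. Let $\mathcal B$ be the separable Banach space of functions

$$F(z)=\sum_{n\ge0}c_n(\tanh z)^n,\qquad\|F\|=\sum_n2^n|c_n|<\infty.$$

It is uniformly dense in $C([-\infty,\infty])$. We construct a free system of dense subspaces of $\mathcal B$.

Fix $i$ and $n$. Given $F_{j,a}\in\mathcal B$ for $j\ne i$ and $1\le a\le n$, put $F_{j,0}=1$ and form the $m=(n+1)^{M-1}$ products $\Phi_k$. We claim that, for some such functions and some events $\Gamma_1,\dots,\Gamma_m$ determined by $Z_i$,

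$$\det\big(E[\Phi_k(Z)\mid\Gamma_l]\big)_{k,l}\ne0.\tag{13}$$

Choose vectors $v_j^l\in\mathbb R^{n+1}$, with coordinate $0$ equal to one, such that the tensors $\bigotimes_{j\ne i}v_j^l$, $1\le l\le m$, form a basis. For any $\delta>0$, H5 lets us choose successively events $\Gamma_l$ and disjoint compact sets $C_l=\{r_l\le|z|\le R_l\}$ with

$$\mathbb P(Z_j\in C_l\text{ for all }j\ne i\mid\Gamma_l)>1-\delta.$$

Take $F_{j,a}$ continuous on $[-\infty,\infty]$, equal to $v^l_{j,a}$ on $C_l$, and bounded independently of $\delta$. The matrix in (13) is then within $O(\delta)$ of a fixed invertible matrix. For small $\delta$, uniform approximation by elements of $\mathcal B$ proves the claim.

With the events fixed, the determinant is a nonzero continuous polynomial in the functions. Its nonvanishing set is open and dense, as one sees by restricting it to lines.

Consider the complete metric space of all arrays $(F_{j,a})_{j\le M,\,a\ge1}$ in $\mathcal B$, with the product topology. Each condition (13) is open and dense. So is the condition that a given row meets a given ball from a countable base of $\mathcal B$. By Baire's theorem, some array satisfies all these conditions. The spaces $\mathcal V_j=\operatorname{span}\{F_{j,a}:a\ge0\}$ are dense in $\mathcal B$ and form a free system.

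### C. End of the Proof of Theorem 2

For (a), apply Section V to the two free systems, starting from the lists $(1)$. With sufficiently rapid decrease, the series (12) converge uniformly for complex $x$ and $\tau=\tanh z$ of modulus less than two. The densities are then real-analytic.

For (b), we may assume $\epsilon<\min_i\min q_i^0$. By the Stone–Weierstrass theorem and the density of $\mathcal V_i$, we can approximate $q_i^0$ within $\epsilon/3$ by

$$\tfrac12\sum_{a\le n}F_{i,a}(z)P_a(x),$$

where $F_{i,0}=1$ and the $F_{i,a}\in\mathcal V_i$ are linearly independent.

Let $\tilde Z$ run through a sequence of mixtures that satisfy H5 and converge in law to $Z$. We construct, sensor by sensor, lists $\tilde F_{i,a}\in\tilde{\mathcal V}_i$ that converge uniformly to $F_{i,a}$ and eventually satisfy (10).

At stage $i$, let $\Phi_k$ and $\tilde\Phi_k$ be the products formed from the lists $j<i$. The surjectivity argument for (11) gives $G_l\in\mathcal V_i$ with $E[G_l(Z_i)\Phi_k(Z)]=\delta_{lk}$. Choose approximants $\tilde G_l\to G_l$ and $\tilde F_{i,a}\to F_{i,a}$ in $\tilde{\mathcal V}_i$, keeping $\tilde F_{i,0}=1$. By weak convergence,

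$$E[\tilde G_l(\tilde Z_i)\tilde\Phi_k(\tilde Z)]\to\delta_{lk},$$

$$E[\tilde F_{i,a}(\tilde Z_i)\tilde\Phi_k(\tilde Z)]-E[F_{i,a}(Z_i)\Phi_k(Z)]\to0.$$

For $a=0$, the differences already vanish by induction. For $a\ge1$, they can be removed exactly by adding to $\tilde F_{i,a}$ a combination of the $\tilde G_l$ whose coefficients tend to zero. Linear independence persists under small perturbations.

Far enough along the sequence, the initial sums of both models are within $2\epsilon/3$ of $q_i^0$. Complete them as in Section V, with remainders smaller than $\epsilon/3$. Since the weak topology is metrizable, this proves (b). ∎

## VII. Proof of Proposition 1

For $F\in\mathcal A$, choose $g$ with $Q_ig=F$ and put $T_iF=\tilde Q_ig(\tilde W)$, taking $T_i1=1$. By (2), the variable $T_2F\cdot T_3G-T_2(FG)$ is orthogonal to the range of $\tilde Q_1$. It therefore vanishes.

Taking $F=1$ and permuting the sensors shows that $T_1=T_2=T_3=:T$, independently of the choices made. Thus $T$ is linear and multiplicative, and $E[TF]=E[F(W)]$.

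For any sequence $F_n\in\mathcal A$, the sequences $(TF_n)$ and $(F_n(W))$ have the same mixed moments. Each variable is bounded, so they have the same law. Choose the $F_n$ to separate points. Then $\iota=(F_n)$ is a Borel injection, and $\kappa(\tilde W)=\iota^{-1}((TF_n)_n)$ is defined almost surely and has the law of $W$. Adding any $F\in\mathcal A$ to the sequence shows that $TF=F(\kappa(\tilde W))$.

Let $\Pi$ be conditional expectation given $\kappa(\tilde W)$. By the monotone class theorem, $\mathcal A$ is dense in $L^2$ of the law of $W$. Hence (2) gives

$$\Pi\big[\tilde Q_ig(\tilde W)\big]=Q_ig(\kappa(\tilde W)).$$

For $U=\tilde Q_1g_1(\tilde W)$ and $V=\tilde Q_2g_2(\tilde W)$, another use of (2) yields $E[UV]=E[\Pi U\cdot\Pi V]$. Both ranges are dense by I1, so $\Pi$ is the identity on square-integrable functions of $\tilde W$. Thus $\tilde W$ is almost surely a function of $\kappa(\tilde W)$, and the displayed equation identifies the sensors. ∎

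## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[2] G. Darmois, "Analyse générale des liaisons stochastiques," *Rev. Inst. Int. Stat.*, vol. 21, pp. 2–8, 1953.

[3] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, vol. 47, no. 10, pp. 2807–2820, 1999.

[4] S. Achard and C. Jutten, "Identifiability of post-nonlinear mixtures," *IEEE Signal Process. Lett.*, vol. 12, no. 5, pp. 423–426, 2005.

[5] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022, arXiv:2210.07532.

[6] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, no. 2, pp. 95–138, 1977.

[7] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, no. 6A, pp. 3099–3132, 2009.

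[8] Y. Hu and S. M. Schennach, "Instrumental variable treatment of nonclassical measurement error models," *Econometrica*, vol. 76, no. 1, pp. 195–216, 2008.

[9] J. Freyberger, "Non-parametric panel data models with interactive fixed effects," *Rev. Econ. Stud.*, vol. 85, no. 3, pp. 1824–1851, 2018.

[10] Y. Zheng, Y. Liu, J. Yao, Y. Hu, and K. Zhang, "Nonparametric factor analysis and beyond," in *Proc. AISTATS*, 2025.

[11] L. Gresele, P. K. Rubenstein, A. Mehrjou, F. Locatello, and B. Schölkopf, "The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA," in *Proc. UAI*, 2019, arXiv:1905.06642.

[12] P. A. Brooksbank, J. Maglione, and J. B. Wilson, "Tensor isomorphism by conjugacy of Lie algebras," *J. Algebra*, vol. 604, pp. 790–807, 2022.

[13] N. Harman and A. Snowden, "Ultrahomogeneous tensor spaces," *Adv. Math.*, vol. 443, 2024.

[14] A. Chernikov and N. Hempel, "On n-dependent groups and fields III. Multilinear forms and beyond," preprint, 2024.

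[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Berlin: Springer, 1990.

[16] P. Erdős and E. G. Straus, "On linear independence of sequences in a Banach space," *Pacific J. Math.*, vol. 3, pp. 689–694, 1953.
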